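# The Price of an Inhibitor in Non-Adaptive Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ items contains $d$ defectives and $r$ inhibitors, and a pool is positive exactly when it holds a defective and no inhibitor. We ask how many non-adaptive tests are needed to find the defectives alone, when $d=n^{\theta+o(1)}$ with $0<\theta<1$ and $r/d$ tends to a sufficiently small constant $\kappa>0$. We prove that every design with vanishing error probability needs
$$(1-o(1))\max\Big\{\frac{1-\theta}{\ln 2},\frac{\theta}{\ln^2 2}\Big\}(d+r)\ln n$$
tests. This is the threshold of classical group testing with $d+r$ defectives. A random design with an $O(n\ln^2 n)$-time decoder attains the bound, except possibly when $\theta$ is within $O(\kappa^2)$ of $\ln2/(1+\ln2)$. Inside that window our bounds differ by a factor $1+O(\kappa^2)$. Below it the design also identifies every inhibitor, so ignoring the inhibitors saves nothing to leading order. If $o(d)$ mistakes are allowed, the threshold is $(d+r)\log_2(n/d)$ for every $\theta$. The main step is a finite-length inequality: under independent priors with small intensity ratio $\kappa$, any $T$ non-adaptive tests carry at most $T/(1+\kappa)$ bits about the defectives.

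## I. Introduction

Group testing [1] locates a few defective items by testing pools of items. In group testing with inhibitors (GTI), due to Farach et al. [2], a third kind of item turns every pool containing it negative. There are two standard tasks. The sample classification problem (SCP) asks for the type of every item. The defective classification problem (DCP) asks only for the defectives.

Most work on non-adaptive GTI requires zero error. For DCP the number of tests is then quadratic in $d+r$, up to logarithmic factors, when $n$ is large [3]–[5]. Later papers give faster decoders and more general constructions [6], [7]. Ganesan, Ebrahimi, Jaggi and Saligrama [8] allowed a vanishing error probability. Regarding the inhibitors as noise, they solved both problems with $O(d\log n)$ tests when $r=O(d)$.

In that regime the order of growth does not depend on $r$, so the cost of the inhibitors lies entirely in the leading constant. Without inhibitors the constant is known. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [9] proved that the threshold for $d\approx n^\theta$ defectives is $m(\theta)\,d\ln n$, where
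$$m(\theta)=\max\Big\{\frac{1-\theta}{\ln 2},\frac{\theta}{\ln^2 2}\Big\}.$$
The two terms meet at $\theta^*=\ln2/(1+\ln2)$. To our knowledge, the corresponding constant for DCP has not been determined for any fixed positive ratio $r/d$.

It is not obvious what the answer should be. The counting bound for DCP involves only the defectives, because the decoder never has to name an inhibitor. A design might also correlate its pools so that the inhibitors disturb the outcomes with little entropy. In the other direction, a memoryless noise calculation charges about $\frac12\ln(d/r)$ defectives for each inhibitor when $r/d$ is small (Remark 1).

We show that, for small $r/d$ and outside a narrow window of $\theta$, an inhibitor costs exactly as much as one defective. Table I compares the bounds.

**Table I.** Leading-order bounds for non-adaptive DCP with vanishing error, for $d=n^{\theta+o(1)}$ and small $\kappa=\lim r/d>0$.

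| Reference | Lower bound | Upper bound |
|---|---|---|
| [8] | $d\log_2(n/d)$ | about $25.2\,(d+r)\ln n$ |
| [9], after revealing the inhibitors | $m(\theta)\,d\ln n$ | none |
| This paper, $\lvert\theta-\theta^*\rvert\ge C\kappa^2$ | $m(\theta)(d+r)\ln n$ | $m(\theta)(d+r)\ln n$ |
| This paper, every $\theta$ | $m(\theta)(d+r)\ln n$ | $(1+C\kappa^2)\,m(\theta)(d+r)\ln n$ |
| This paper, every $\theta$, $o(d)$ mistakes | $(d+r)\log_2(n/d)$ | $(d+r)\log_2(n/d)$ |

The conclusion resembles the strong interference theorem [10], in which a receiver loses nothing by decoding a message it does not want. Here, however, signal and interference come from the same arbitrary matrix, and the noise seen by each has memory.

The contributions are organized as follows.

- Section II states the threshold (Theorem 1), and Section III collects the known results that we use.
- Section IV gives the design and decoder. The spatial coupling, seed and clean-up follow [9], [11], [12]. Our decoder moves two fronts, one for each special type, in the spirit of rate splitting [13].
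- Section V proves the lower bound for arbitrary designs. Its core, and the main contribution of the paper, is the information inequality of Theorem 2.

*Notation:* Entropies are in nats, $H_2$ is the binary entropy function, and $\ell(y)=-\ln(1-y)$. We write $[k]=\{1,\dots,k\}$. "W.h.p." means with probability tending to one.

## II. Model and Main Result

The defective set $\mathcal D$ and the inhibitor set $\mathcal I$ form a uniformly random pair of disjoint subsets of $[n]$, of known sizes $d$ and $r$. A design is a list of $T$ pools, possibly random, chosen independently of these sets. Outcome $Y_t$ is $1$ if pool $t$ meets $\mathcal D$ and avoids $\mathcal I$, and is $0$ otherwise. We identify $Y$ with the set of positive tests. We assume
$$d=n^{\theta+o(1)},\qquad 0<\theta<1,\qquad r/d\to\kappa\in(0,\infty).$$

A scheme *solves DCP* if it returns $\mathcal D$ w.h.p., and *solves SCP* if it returns $(\mathcal D,\mathcal I)$ w.h.p. It *solves approximate DCP* if w.h.p. its output differs from $\mathcal D$ in $o(d)$ items. Put
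$$T_0=m(\theta)(d+r)\ln n .$$

**Theorem 1.** There are absolute constants $\kappa_0,C>0$ such that the following hold for $0<\kappa\le\kappa_0$ and every fixed $\varepsilon\in(0,1)$.

(a) No scheme with at most $(1-\varepsilon)T_0$ tests solves DCP.

(b) If $|\theta-\theta^*|\ge C\kappa^2$, then $(1+\varepsilon)T_0$ tests suffice for DCP. If $\theta\le\theta^*-C\kappa^2$, they suffice for SCP. For every $\theta$, $(1+\varepsilon)(1+C\kappa^2)T_0$ tests suffice for SCP.

(c) For every $\theta$, approximate DCP can be solved with $(1+\varepsilon)(d+r)\log_2(n/d)$ tests, but not with $(1-\varepsilon)(d+r)\log_2(n/d)$ tests.

The decoders in (b) and (c) run in time $O(n\ln^2 n)$.

Our proof gives a very small $\kappa_0$, which we have not optimized. Some upper limit on $\kappa$ is necessary (Remark 2).

## III. Review of Known Results

Given a design and a set of marked items, call an item *disguised* if every pool containing it contains a marked item other than itself.

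**Fact 1** ([9, Proposition 3.4 of the arXiv version]). For every $\varepsilon>0$ there is $\theta_0<1$ such that the following holds for each $\theta'\in(\theta_0,1)$ and all large $N$. Mark $\lceil N^{\theta'}\rceil$ of $N$ items uniformly at random, and take any design with at most $(1-\varepsilon)m(\theta')N^{\theta'}\ln N$ tests. With probability greater than $1-\varepsilon$, at least $\ln N$ marked items and at least $\ln N$ unmarked items are disguised.

**Fact 2** (Wu [14]). If $Q$ is Poisson with mean $\lambda$ and $F\ge0$ is bounded, then
$$\mathbb E[F(Q)\ln F(Q)]-\mathbb EF(Q)\ln\mathbb EF(Q)\le\lambda\,\mathbb E\Big[F(Q+1)\ln\frac{F(Q+1)}{F(Q)}-F(Q+1)+F(Q)\Big].$$

Let $Y$ be the output of a channel $W$ with input $Q$. Applying Fact 2 to $F=W(y|\cdot)$ and summing over $y$ gives
$$I(Q;Y)\le\lambda\,\mathbb E\,D\big(W(\cdot|Q+1)\,\big\|\,W(\cdot|Q)\big).\tag{1}$$

We also use submodularity of entropy, Pinsker's bound $\ln2-H_2(p)\ge2(p-\frac12)^2$, and Harris's inequality [15]. The last says that an increasing function and a decreasing function of independent bits have non-positive covariance.

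## IV. Pooling Design and Decoding Algorithm

Call defectives type 1 and inhibitors type 2, and put $\alpha_1=1$, $\alpha_2=\kappa$. For $x>0$, let $N_1,N_2$ be independent Poisson variables with means $\alpha_1x,\alpha_2x$. In this section $Y=\mathbf 1\{N_1\ge1,N_2=0\}$ is a single outcome. Its mean is $p(x)=e^{-\kappa x}(1-e^{-x})$. Let $\mathcal U$, the set of types to be decoded, be $\{1,2\}$ or $\{1\}$.

**Proposition 1.** Let $\kappa,x,c,\varepsilon>0$, and suppose that
$$c\,I(N_S;Y\mid N_{\mathcal U\setminus S})>(1-\theta)\sum_{\tau\in S}\alpha_\tau\quad\text{for all nonempty }S\subseteq\mathcal U.\tag{2}$$
Then a scheme with at most $(c+\varepsilon)d\ln n$ tests and decoding time $O(n\ln^2n)$ solves approximate DCP. It solves DCP if in addition
$$c\,x\,\ell(e^{-(1+\kappa)x})>\theta.\tag{3}$$
It solves SCP if, further, $\mathcal U=\{1,2\}$ and $c\,x\,\ell(p(x))>\theta$.

### A. The design

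Choose large constants $K$, $w$ and $b$, in this order. Assign the items independently and uniformly to blocks $1,\dots,b$. The first $w$ and last $w$ blocks are *end blocks*. Window $j$ consists of blocks $j,\dots,j+w-1$.

A *layer* on a set of blocks is a family of pools in which each item of those blocks joins one pool, uniformly and independently. We use two kinds.

1. *Main layers.* Each window $j\le b-w+1$ receives $\lceil(cx/w)\ln n\rceil$ layers of $\lceil wd/(bx)\rceil$ pools.
2. *Auxiliary layers.* Each single block receives $\lceil(\varepsilon/3)\ln n\rceil$ layers of $\lceil d/b\rceil$ pools. An end block receives $\lceil K\ln n\rceil$ such layers instead.

The number of tests is at most $(c+\varepsilon/3+2wK/b+o(1))d\ln n$, which is within the budget for large $b$.

W.h.p. every block contains $(1+o(1))\alpha_\tau d/b$ items of type $\tau$. We condition on such an assignment and on the types. The layers are then independent. In the pool of a given item in a main layer, the numbers of other items of type $\tau$ from block $i$ of the window converge jointly to independent Poisson variables $Q_{\tau,i}$ with means $\lambda_\tau=\alpha_\tau x/w$.

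### B. The decoder

For each $\tau\in\mathcal U$ the decoder keeps a *front* $f_\tau$, up to which it has estimated the items of type $\tau$. Initially $f_\tau=w$. When $f_\tau$ reaches $b-w$, only end blocks remain. We then set $f_\tau=\infty$ and call type $\tau$ finished.

In the Poisson model of window $j$, let $\mathcal K_j$ be the family of *known* counts, namely the $Q_{\tau,i}$ with $\tau\in\mathcal U$ and $i\le f_\tau$. Let $P_j$ be the law of $(\mathcal K_j,Y)$. Let $P_j^\tau$ be this law when one more item of type $\tau$, not counted in $\mathcal K_j$, joins the pool.

**Lemma 1.** If $w$ is large, then for any fronts that are not all finished, some unfinished type $\tau$ satisfies
$$\frac{cx}{w}\sum_{j:\ f_\tau+1\in\text{window }j}D(P_j^\tau\|P_j)>1-\theta.\tag{4}$$

*Proof.* Let $S$ be the set of unfinished types. Extend the Poisson model to all windows $j\in\mathbb Z$ and put $\iota_j=I(\mathcal K_j;Y)$. Far to the left $\iota_j=I(N_{\mathcal U};Y)$, and far to the right $\iota_j=I(N_{\mathcal U\setminus S};Y)$. Hence
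$$\sum_j(\iota_j-\iota_{j+1})=I(N_S;Y\mid N_{\mathcal U\setminus S}).$$

Window $j+1$ has one known block of type $\tau$ fewer than window $j$ exactly when $f_\tau$ lies in window $j$. The counts are independent, so
$$\iota_j-\iota_{j+1}\le\sum_{\tau\in S:\ f_\tau\in\text{window }j}I\big(Q_{\tau,f_\tau};Y\mid\mathcal K_j\setminus Q_{\tau,f_\tau}\big).$$
By (1), each term is at most $\lambda_\tau D(P^\tau_j\|P_j)$. One window contains $f_\tau$ but not $f_\tau+1$. For that window we use instead the bound $H(Q_{\tau,f_\tau})$, which tends to $0$ as $w\to\infty$.

If (4) failed for every $\tau\in S$, we would get $c\,I(N_S;Y\mid N_{\mathcal U\setminus S})\le(1-\theta)\sum_{\tau\in S}\alpha_\tau+o_w(1)$. This contradicts (2). ∎

Lemma 1 fixes in advance a schedule of at most $2b$ steps, each moving one front by one block. At a step for type $\tau$, the likelihood ratio of $P_j^\tau$ to $P_j$ depends only on $Y$ and on which types are present in $\mathcal K_j$. By truncating and normalizing its logarithm, we obtain bounded functions $\psi_j$ of these bits with
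$$\mathbb E_{P_j}e^{\psi_j}\le1,\qquad\frac{cx}{w}\sum_j\mathbb E_{P_j^\tau}\psi_j>1-\theta+2\gamma.\tag{5}$$
One constant $\gamma>0$ works for all steps. The decoder uses one more constant, $a_0$, chosen in Section IV-C.

1. *Rough labels.* In an auxiliary layer, the pool of a defective, a normal item or an inhibitor is positive with limiting probability $e^{-\kappa}$, $e^{-\kappa}(1-e^{-1})$ or $0$, respectively. Label each item by the value nearest to its observed frequency. In the end blocks these labels are final.
2. *Moving a front.* For each item in block $f_\tau+1$, sum $\psi_j$ over its main layers. Use the observed outcomes and the current estimates of the other items in each pool. Declare the item to be of type $\tau$ if this score exceeds $(1-\theta+\gamma)\ln n$ and its rough label is $\tau$.
3. *Cleaning the defectives* (when (3) holds). Repeat $\lceil\log_2n\rceil$ times, simultaneously for all items outside the end blocks. Declare an item defective exactly when at least $a_0$ of its main pools are positive and contain no other declared defective.
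4. *Cleaning the inhibitors* (for SCP). Repeat in the same way. Declare an item an inhibitor exactly when at least $a_0$ of its main pools are negative, contain a defective, and contain no other declared inhibitor.

Each item lies in $O(\ln n)$ pools, so the running time is $O(n\ln^2n)$.

### C. Error analysis

Call an item $v$ *exposed* to a set $E$ if it shares a pool with a member of $E\setminus\{v\}$ in at least $a_0$ main layers.

**Lemma 2.** For each $\gamma_1>0$ there is a constant $a_0$ such that w.h.p. every nonempty $E$ with $|E|\le dn^{-\gamma_1}$ has fewer than $|E|/2$ exposed items.

*Proof.* Let $a=\lceil2/\gamma_1\rceil$, and fix a set $U$ of $j\le2dn^{-\gamma_1}$ items. Reveal its $O(j\ln n)$ placements in the main layers one at a time. Each lands in a pool already occupied by $U$ with probability $O(n^{-\gamma_1})$. So $aj$ or more of them do so with probability at most $n^{-(2-o(1))j}$.

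A union bound over $U$ and $j$ shows that w.h.p. this happens for no such $U$. Then, for each $U$, there are fewer than $2a|U|$ pairs (item of $U$, layer) in which the item shares its pool with another item of $U$.

Take $a_0=8a$. If $\lceil|E|/2\rceil$ items were exposed, adding them to $E$ would give a set $U$ with $|U|\le2|E|$ and at least $4a|E|$ such pairs. This is a contradiction. ∎

*Proof of Proposition 1.* By Hoeffding's inequality, w.h.p. all labels in the end blocks are correct if $K=K(\kappa)$ is large. Any other rough label is wrong with probability $n^{-\Omega(1)}$.

Consider a step for type $\tau$. Define an item's *ideal score* by using the true types behind the fronts in place of the estimates.

- For a normal item, (5) gives $\mathbb Ee^{\text{score}}\le n^{o(1)}$. Its ideal score therefore exceeds $(1-\theta+\gamma/2)\ln n$ with probability at most $n^{-(1-\theta)-\gamma/2+o(1)}$.
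- For an item of type $\tau$, (5) and Hoeffding's inequality show that its ideal score is below $(1-\theta+3\gamma/2)\ln n$ with probability $n^{-\Omega(1)}$.

Call an item *exceptional* if one of these events occurs for it, or if it is a defective or an inhibitor with a wrong rough label. By Markov's inequality there is $\gamma_1>0$ such that w.h.p. at most $dn^{-2\gamma_1}$ items are exceptional over all steps. Take $a_0$ from Lemma 2.

Let $E$ be the set of items wrongly estimated so far. If an item is not exposed to $E$, its actual and ideal scores differ by $O(1)$. It is then decided correctly unless it is exceptional. By Lemma 2, one step increases $|E|$ to at most $\frac32|E|+dn^{-2\gamma_1}$. After at most $2b$ steps, $|E|=O(dn^{-2\gamma_1})$. This solves approximate DCP.

Now assume (3), and take a defective outside the end blocks. In each of its $(cx+o(1))\ln n$ main layers, it is the only non-normal item of its pool with probability $e^{-(1+\kappa)x}+o(1)$. The probability that this occurs fewer than $2a_0$ times is at most
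$$n^{-cx\,\ell(e^{-(1+\kappa)x})+o(1)}=o(1/d).$$
So w.h.p. every such defective has at least $2a_0$ of these pools.

In a round of step 3, consider an item that is not exposed to the current error set. If it is defective, at least $a_0$ of these pools are counted. If it is not defective, every counted pool contains a missed defective, so fewer than $a_0$ are counted. The item is therefore decided correctly. By Lemma 2 the number of errors more than halves in each round, and so reaches zero.

Step 4 is analyzed in the same way. The relevant pools of an inhibitor are those with a defective and no other inhibitor, and these occur with probability $p(x)+o(1)$. ∎

### D. The upper bounds in Theorem 1

Take $\mathcal U=\{1,2\}$, and put
$$c_A=\frac{(1+\kappa)(1-\theta)}{\ln2},\qquad c_B=\frac{(1+\kappa)\theta}{\ln^22}.$$
Then $T_0\sim\max\{c_A,c_B\}\,d\ln n$. For $x=\ln2+O(\kappa)$ and small $\kappa$,
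$$\begin{aligned}
I(N_1;Y|N_2)&=e^{-\kappa x}H_2(e^{-x})=(1-\kappa\ln2+O(\kappa^2))\ln2>\tfrac{\ln2}{1+\kappa},\\
I(N_2;Y|N_1)&=(1-e^{-x})H_2(e^{-\kappa x})>\kappa\ln2,\\
I(N_1,N_2;Y)&=H_2(p(x))=\ln2-O(\kappa^2),\\
x\,\ell(e^{-(1+\kappa)x})&=(\ln^22-O(\kappa^2))/(1+\kappa).
\end{aligned}$$
The last line holds because $z\,\ell(e^{-z})$ is stationary at $z=\ln2$. By the first two lines, (2) holds for both singletons $S$ whenever $c>c_A$.

First choose $x\in[\ln2,\ln2+O(\kappa)]$ with $p(x)=\frac12$. Then (2) holds for every $c>c_A$, which gives the upper bound in (c). Since $x\,\ell(p(x))\ge\ln^22$, SCP is solved whenever $c>\max\{c_A,(1+O(\kappa^2))c_B\}$.

Next choose $x=\ln2/(1+\kappa)$. Then DCP is solved whenever $c>\max\{(1+O(\kappa^2))c_A,c_B\}$.

The function $\ln(c_B/c_A)$ vanishes at $\theta^*$ and has derivative at least $4$ in $\theta$. Part (b) follows.

**Remark 1.** Treating inhibition as memoryless noise, as in the mutual information approach of [16], gives the per-test quantity
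$$I(N_1;Y)=H_2(p(x))-(1-e^{-x})H_2(e^{-\kappa x}).$$
As $\kappa\to0$, its maximum over $x$ is $\big(1-(\frac12+o(1))\kappa\ln\frac1\kappa\big)\ln2$. This is less than the rate $\ln2/(1+\kappa)$ attained above by decoding the inhibitors.

**Remark 2.** Theorem 1(a) is false for large $\kappa$. Take $\mathcal U=\{1\}$ and $x=\ln2/(1+\kappa)$. As $\kappa\to\infty$ we have $I(N_1;Y)\sim\frac x2\ln\kappa$, so $c_BI(N_1;Y)\to\infty$. For fixed $\theta$ and large $\kappa$, Proposition 1 therefore solves DCP with any $c>c_B$. If $\theta<\theta^*$, this uses fewer than $T_0$ tests by a constant factor.

## V. Lower Bound for Non-Adaptive Pooling Designs

We first work with independent priors. Fix $q\in(0,1)$ and an arbitrary design. A *sample of intensity $a$* contains each item independently with probability $1-(1-q)^a$. Intensities add under unions of independent samples. If pool $t$ has $g_t$ items, a sample of intensity $a$ avoids it with probability $u_t^a$, where $u_t=(1-q)^{g_t}$.

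**Theorem 2.** There is an absolute constant $\kappa_1>0$ with the following property. Let $\mathcal D$ and $\mathcal I$ be independent samples of intensities $1$ and $\kappa\in(0,\kappa_1]$. Let $Y$ be the set of pools that meet $\mathcal D$ and avoid $\mathcal I$. Then for every $n$, $q$ and $T$, and every design,
$$I(\mathcal D;Y)\le\frac{T\ln2}{1+\kappa}.$$

The idea is as follows. A $\kappa$-fraction of the defectives has the same law as the inhibitors. Those defectives are visible only in pools free of all other defectives and inhibitors, and pool $t$ is such a pool with probability $u_t$. When pool $t$ is positive with probability $\frac12$, we have $u_t\le\frac12-\Omega(\kappa)$. So the inhibitors are visible in slightly more pools, and should contribute at least as much entropy.

Dependence between outcomes can cancel this advantage, but it also lowers $H(Y)$. A direct comparison of the two effects loses a factor $\ln(1/\kappa)$. To avoid this loss, we compare a union of many samples with its separate parts, one test at a time. Such replacement arguments go back to comparisons of memoryless channels [17]. Lemmas 4 and 5 make the replacement possible here.

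In Sections V-A to V-C, $\kappa$ is sufficiently small, and
$$k=2\lceil\kappa^{-1/5}\rceil,\qquad s=k\kappa,\qquad\varphi=\sqrt\kappa,\qquad\Lambda=\ln(1/\kappa).$$

### A. Reduction to independent erasures

For $A\subseteq[T]$, let $F_a(A)$ be the entropy of the set of pools in $A$ that meet a sample of intensity $a$. This is a deterministic, monotone, submodular function of $A$.

Let $X\supseteq Y$ be the set of pools that meet $\mathcal D$. Given $\mathcal D$, the outcomes tell exactly which pools of $X$ meet $\mathcal I$. Hence
$$H(Y|\mathcal D)=\mathbb EF_\kappa(X)\ge\mathbb EF_\kappa(Y).\tag{6}$$

**Lemma 3.** Let $M\subseteq[T]$ contain each $t$ independently with probability $u_t^{1+\kappa-s}$. Then $s\,I(\mathcal D;Y)\le\mathbb EF_s(M)$.

*Proof.* For $a\in[0,1]$, let $M_a$ be the set of pools avoiding a sample of intensity $1+\kappa-a$. Put $f(a)=\mathbb EF_a(M_a)$, which is continuous in $a$. Write $\mathcal D$ as a union of $m$ independent samples $D_1,\dots,D_m$ of intensity $1/m$. Then
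$$f(j/m)=H(Y\mid\mathcal I,D_{>j})=\sum_{i\le j}I(D_i;Y\mid\mathcal I,D_{>i}).$$
By independence and exchangeability, the summands are non-increasing in $i$. So $f(j/m)\ge(j/m)f(1)$, and by continuity $f(s)\ge sf(1)$. Also $f(1)=I(\mathcal D;Y|\mathcal I)\ge I(\mathcal D;Y)$.

Now replace the indicators $\mathbf 1\{t\in M_s\}$, one at a time, by independent bits with the same means. The indicator being replaced is a decreasing function of the sample that defines $M_s$. By submodularity, the gain in $F_s$ from adding $t$ to the rest of the current set is an increasing function of that sample. By Harris's inequality, each replacement can only increase the expectation. Thus $f(s)\le\mathbb EF_s(M)$. ∎

### B. Splitting one test

Let $S_1,\dots,S_k$ be independent samples of intensity $\kappa$. A *question* asks whether $\bigcup_{i\in J}S_i$ meets a given pool, for some $J\subseteq[k]$. An *observation* $Z$ is a random set of questions together with their answers. We require the set of questions to be independent of the samples, with a law invariant under permutations of $[k]$.

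If items are added to the samples, the new observation is determined by the old one and the added items. We denote this operation by $\oplus$.

Fix a test $t$, and put $u=u_t$ and $\beta=u^\kappa$. Let $C_i$ be the part of $S_i$ inside pool $t$, and let $Z^0$ be the observation with all the $C_i$ removed. Then $Z^0,C_1,\dots,C_k$ are independent, and
$$Z=Z^0\oplus C_1\oplus\dots\oplus C_k .$$
Let $B_i=\mathbf 1\{C_i\ne\emptyset\}$, let $B=(B_1,\dots,B_k)$, and write $B_{-i}$ for $B$ without $B_i$. Let $B',B''$ be the two halves of $B$, and let $G,G',G''$ be the maxima of $B,B',B''$. Define
$$h=H(G|Z),\qquad\Gamma=I(G';G''\mid G,Z),\qquad\Xi=H(B|Z)-\sum_iH(B_i\mid B_{-i},Z).$$
The quantity $\Xi$ is a conditional dual total correlation [18]. It is non-negative by the chain rule.

**Lemma 4.** (a) $H(B|Z)+(\beta^{1-k}-1)\,\Xi\ge\beta^{1-k}(h+\Gamma)$.

(b) If $A\subseteq[k]$ contains each index independently with probability $\zeta\in[0.4,0.5]$, then $\mathbb E_AH(B_A|Z)\ge\zeta H(B|Z)+\Xi/(5k)$.

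*Proof.* (a) We have
$$\begin{aligned}H(B|Z)-h&=H(B'|B'',G,Z)+H(B''|B',G,Z)+I(B';B''|G,Z)\\&\ge\sum_iH(B_i\mid B_{-i},G,Z)+\Gamma.\end{aligned}$$

Given $B_{-i}=v$, the observation $Z$ is obtained from $Z^0\oplus C_i$ by adding sets independent of $(Z^0,C_i)$. When $v=0$, nothing is added. By data processing,
$$H(B_i\mid Z,B_{-i}=v)\ge H(B_i\mid Z,B_{-i}=0)\quad\text{for every }v.$$

Conditioning also on $G$ removes the term $v=0$ from $H(B_i|B_{-i},Z)$ and leaves the other terms unchanged. The removed term is the smallest and has weight $\beta^{k-1}$. So
$$H(B_i|B_{-i},G,Z)\ge(1-\beta^{k-1})H(B_i|B_{-i},Z).$$
It follows that $H(B|Z)-h\ge(1-\beta^{k-1})(H(B|Z)-\Xi)+\Gamma$, which rearranges to (a).

(b) By symmetry, $H(B_A|Z)=\eta_{|A|}$ for a concave sequence $\eta$ with $\eta_0=0$. Also $\Xi=k\eta_{k-1}-(k-1)\eta_k$. For $j<k$, concavity gives
$$\eta_j\ge\frac{j\,\eta_{k-1}}{k-1}=\frac jk\Big(\eta_k+\frac{\Xi}{k-1}\Big).$$
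Hence $\mathbb E\eta_{|A|}\ge\zeta\eta_k+(\zeta-\zeta^k)\Xi/(k-1)$. Finally, $\zeta-\zeta^k\ge0.24$. ∎

The next lemma gives a strict gain when the test is substantially uncertain. In that case two of the samples can often each account for a positive answer.

**Lemma 5.** Suppose $\frac14\le u\le\frac35$, and let $\sigma=\Pr\{G=1\}$. If $h>\sigma/320$, then $\Gamma\ge c_0h^2/\Lambda^6$, where $c_0>0$ is an absolute constant.

*Proof.* Note that $\kappa\le\sigma\le2k\kappa$. Fix a constant $\xi\in(0,\frac12)$ with $H_2(\xi)\le(1-\xi)/960$. Put
$$g(z)=\Pr\{G=1\mid Z=z\},\qquad\mathcal C=\{z:g(z)\le1-\xi\}.$$
The set $\mathcal C$ is invariant under permutations of $[k]$.

*Step 1: one sample often lands in $\mathcal C$.* Split $h=\mathbb EH_2(g(Z))$ into three parts. Values $g>1-\xi$ contribute at most $\sigma/960$. Values $g<\sigma^2$ contribute at most $H_2(\sigma^2)\le\sigma/960$. For all other values, $H_2(g)\le g\ln(e/g)\le3\Lambda g$. Therefore
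$$\Pr\{Z\in\mathcal C\mid G=1\}\ge\frac1{2880\Lambda}.$$
Given $G=1$, two or more of the $B_i$ are nonzero with probability at most $\sigma$. So, for each $i$,
$$\pi:=\Pr\{Z^0\oplus C_i\in\mathcal C\mid B_i=1\}\ge\frac1{2880\Lambda}-\sigma\ge\frac1{3000\Lambda}.$$

*Step 2: two samples often do so together.* Let $\pi_i=\Pr\{Z^0\oplus C_i\in\mathcal C\mid Z^0,B_i=1\}$. These variables are exchangeable, lie in $[0,1]$ and have mean $\pi$. Since $\mathbb E(\sum_i\pi_i)^2\ge k^2\pi^2$, for $i\ne j$ we get
$$\mathbb E\pi_i\pi_j\ge\frac{k\pi^2-1}{k-1}\ge\frac{\pi^2}2 .$$

Let $C',C''$ be the two halves of $(C_1,\dots,C_k)$. Define
$$\begin{aligned}\nu_{ab}(z)&=\Pr\{G'=a,\,G''=b,\,Z=z\},\\ \omega(z)&=\Pr\{G'=G''=1,\,Z=z,\,Z^0\oplus C'\in\mathcal C,\,Z^0\oplus C''\in\mathcal C\},\end{aligned}$$
and write $|\cdot|$ for total mass. Clearly $\omega\le\nu_{11}$ and $|\nu_{11}|\ge\sigma^2/4$. Given $G'=G''=1$, each half has exactly one nonzero $B_i$ with probability at least $(1-\sigma)^2$. Hence $|\omega|\ge\pi^2|\nu_{11}|/4$.

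*Step 3: either half can then be absent.* For $z'\in\mathcal C$ we have $\nu_{00}(z')\ge\xi\nu_{10}(z')$. Dividing by $\Pr\{G''=0\}$ gives
$$\Pr\{G'=0,\,Z^0=z'\}\ge\xi\Pr\{G'=1,\,Z^0\oplus C'=z'\}.$$
Multiply by $\Pr\{G''=1,\ z'\oplus C''=z\}$ and sum over $z'\in\mathcal C$. This yields $\nu_{01}(z)\ge\xi\omega(z)$. By symmetry, $\nu_{10}(z)\ge\xi\omega(z)$.

*Step 4: the halves are dependent.* Given $G=1$ and $Z=z$, the pair $(G',G'')$ is never $(0,0)$. The product of its marginals gives that point probability
$$y=\frac{\nu_{01}\nu_{10}}{(\nu_{01}+\nu_{10}+\nu_{11})^2}.$$
So the mutual information under this conditioning is at least $\ell(y)\ge y$. Using Step 3 and then Cauchy–Schwarz,
$$\Gamma\ge\sum_z\frac{\nu_{01}\nu_{10}}{\nu_{01}+\nu_{10}+\nu_{11}}\ge\frac{\xi^2}2\sum_z\frac{\omega^2}{\nu_{11}}\ge\frac{\xi^2|\omega|^2}{2|\nu_{11}|}\ge\frac{\xi^2\pi^4\sigma^2}{128}.$$
Since $h\le H_2(\sigma)\le2\Lambda\sigma$, the lemma follows. ∎

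We now compare two ways of reading test $t$. Put
$$\bar p_t=\Pr\{Y_t=1\}=u_t^\kappa(1-u_t),\qquad L_t=H_2(u_t^\kappa),\qquad\zeta_t=\tfrac12-\tfrac{L_t}8\in[0.41,0.5].$$

- The *merged reading* reveals $G$ with probability $u_t^{1+\kappa-s}$, and otherwise reveals nothing.
- The *split reading with parameter $p$* has two modes. With probability $1-\varphi$ it uses one coin, revealing all of $B$ with probability $p$ and nothing otherwise. With probability $\varphi$ it reveals each $B_i$ independently with probability $\zeta_t$.

The random choices are known to the observer and independent of the samples and $Z$. Given $Z$, the two readings supply the following amounts of information about the samples:
$$\mathsf M=u\beta^{1-k}h,\qquad\mathsf S(p)=(1-\varphi)\,p\,H(B|Z)+\varphi\,\mathbb E_AH(B_A|Z).$$

**Lemma 6.** For every observation $Z$, every test $t$ and every $p\in[0,1]$,
$$\mathsf M-\mathsf S(p)\le\frac k2\,\delta^2,\qquad\text{where }\delta=\max\{|p-\tfrac12|,\,|\bar p_t-\tfrac12|\}.$$

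*Proof.* If $\delta\ge0.1$, then $\mathsf M\le\ln2\le k\delta^2/2$. So assume $\delta<0.1$. Put $\tilde p=(1-\varphi)p+\varphi\zeta_t$, which exceeds $0.4$. Lemma 4(b) gives
$$\mathsf S(p)\ge\tilde p\,H(B|Z)+\varphi\,\Xi/(5k).$$
If $u<\frac14$, then $\mathsf M\le0.3h\le\mathsf S(p)$. Otherwise $\frac14\le u\le1-\bar p_t<\frac35$.

In this range $\beta^{1-k}-1=O(\kappa^{4/5})$, while $\varphi/(5k)$ has order $\kappa^{7/10}$. So Lemma 4(a) gives $\mathsf S(p)\ge\tilde p\,\beta^{1-k}(h+\Gamma)$. Since $\beta^{1-k}\le2$,
$$\mathsf M-\mathsf S(p)\le2\big[(u-\tilde p)h-0.4\,\Gamma\big]_+ .\tag{7}$$

Next, $\bar p_t\ln(1/u)>0.4\ln\frac53>\frac15$ and $\varphi L_t=O(\kappa^{3/2}\Lambda)$. Hence
$$u=1-\bar p_tu^{-\kappa}\le\tfrac12+\delta-\tfrac\kappa5,\qquad\tilde p\ge\tfrac12-\delta-\tfrac{\varphi L_t}8\ge\tfrac12-\delta-\tfrac\kappa{10}.$$
Thus $u-\tilde p\le2\delta-\kappa/10$. There are three cases.

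- If $\delta\le\kappa/20$, the right side of (7) is zero.
- If $\delta>\kappa/20$ and $h\le\sigma/320$, then $\sigma\le2k\kappa\le40k\delta$. So (7) is at most $4\delta h\le k\delta^2/2$.
- If $h>\sigma/320$, then by Lemma 5, (7) is at most $2[2\delta h-0.4c_0h^2/\Lambda^6]_+\le5\Lambda^6\delta^2/c_0\le k\delta^2/2$. ∎

### C. Proof of Theorem 2

Let $Y'$ be a copy of $Y$, and let $R\subseteq[T]$ contain each test independently with probability $\varphi$. Take $Y'$, $R$ and the samples $S=(S_1,\dots,S_k)$ to be independent.

*The entropy deficit.* Let $\mathcal F_t$ consist of $R\cap[t-1]$ and the values of $Y'$ on $[t-1]\setminus R$. Put $p_t=\Pr\{Y'_t=1\mid\mathcal F_t\}$, so that $\mathbb Ep_t=\bar p_t$. For $t\in R$, put
$$p'_t=\Pr\{Y'_t=1\mid R,\ Y'_{[T]\setminus R},\ Y'_{R\cap[t-1]}\}.$$
Apply the chain rule, taking the tests outside $R$ first. Since $p_t$ is independent of the event $t\in R$,
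$$T\ln2-H(Y)=\Delta_1+\Delta_2,\tag{8}$$
where
$$\Delta_1=(1-\varphi)\sum_t\mathbb E[\ln2-H_2(p_t)],\qquad\Delta_2=\mathbb E\sum_{t\in R}[\ln2-H_2(p'_t)].$$

*Two families of readings.* Let $O_1,\dots,O_T$ be merged readings of the tests, made with independent coins. Then $I(S;O_1,\dots,O_T)=\mathbb EF_s(M)$, with $M$ as in Lemma 3.

Define sets $A_t\subseteq[k]$ as follows. For $t\notin R$, let $A_t=[k]$ if $Y'_t=1$ and $A_t=\emptyset$ otherwise. For $t\in R$, put each index in $A_t$ independently with probability $\zeta_t$, using fresh coins. Let $O'_t$ report whether $t\in R$, the set $A_t$, and which of the samples $S_i$ with $i\in A_t$ meet pool $t$. The samples are independent, so
$$I(S;O'_1,\dots,O'_T)=k\,\mathbb EF_\kappa(M'),\qquad M'=\{t:1\in A_t\}.$$

*Replacing the readings.* Replace $O_t$ by $O'_t$ for $t=1,\dots,T$ in turn. At step $t$ the information about $S$ decreases by
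$$I(S;O_t|Z)-I(S;O'_t|Z),\qquad Z=(O'_{<t},O_{>t}).$$
The variable $\mathcal F_t$ is a function of $Z$ and is independent of $S$. Given $\mathcal F_t$, the variable $Z$ is an observation in the sense of Section V-B, and $O'_t$ is a split reading with parameter $p_t$.

By Lemma 6, Jensen's inequality and Pinsker's bound, the decrease is at most
$$\frac k2\Big(\mathbb E(p_t-\tfrac12)^2+(\bar p_t-\tfrac12)^2\Big)\le k\,\mathbb E(p_t-\tfrac12)^2\le\frac k2\,\mathbb E[\ln2-H_2(p_t)].$$
Summing over $t$ and using $\varphi\le\frac12$ gives
$$\mathbb EF_s(M)\le k\,\mathbb EF_\kappa(M')+k\Delta_1.\tag{9}$$

*Comparing $M'$ with $Y'$.* These two sets agree outside $R$. Couple them on $R$ using independent uniform variables $U_t$ on $[0,1]$: put $t$ in $M'$ when $U_t\le\zeta_t$, and in $Y'$ when $U_t\le p'_t$. This preserves the law of each set.

Adding test $t$ to a set raises $F_\kappa$ by at most $L_t$. With $y=\frac12-p'_t$,
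$$L_t(\zeta_t-p'_t)_+=L_t(y-L_t/8)_+\le2y^2\le\ln2-H_2(p'_t).$$
Therefore
$$\mathbb EF_\kappa(M')\le\mathbb EF_\kappa(Y)+\Delta_2.\tag{10}$$

*Conclusion.* Combine Lemma 3 with (9) and (10), and divide by $k$. By (6) and (8),
$$\kappa\,I(\mathcal D;Y)\le H(Y|\mathcal D)+T\ln2-H(Y)=T\ln2-I(\mathcal D;Y).\qquad∎$$

### D. The lower bounds in Theorem 1

Return to the model of Section II, and take $\kappa_0<\kappa_1$. The estimates below are uniform over designs with $T=O(d\ln n)$, so we may condition on the design.

*The information term.* Let $\mathcal D^\circ$ and $\mathcal I^\circ$ be independent samples of intensities $1$ and $r/d$, with $q=d/n$. Let $Y^\circ$ be their outcomes.

Given their sizes, $\mathcal D^\circ\setminus\mathcal I^\circ$ and $\mathcal I^\circ$ form a uniformly random disjoint pair. These sizes differ from $d$ and $r$ by $o(d)$ in expectation, and $\mathbb E|\mathcal D^\circ\cap\mathcal I^\circ|=o(d)$. So we can obtain $(\mathcal D,\mathcal I)$ from $(\mathcal D^\circ,\mathcal I^\circ)$ by a permutation-invariant rule that alters each item with probability $\epsilon_nd/n$, where $\epsilon_n\to0$.

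A pool of size $xn/d$ changes its outcome only if it contains an altered item and has no inhibitor in at least one of the two models. This has probability at most $\min\{\epsilon_nx,\,2e^{-xr/d}\}$, which tends to zero uniformly in $x$. By subadditivity of entropy,
$$H(Y\triangle Y^\circ)=o(T),\qquad H(\mathcal D\triangle\mathcal D^\circ)=o(d\ln n).$$
Theorem 2 now gives
$$I(\mathcal D;Y)\le I(\mathcal D^\circ;Y^\circ)+o(d\ln n)\le\frac{T\ln2}{1+\kappa}+o(d\ln n).$$

Suppose a decoder makes $o(d)$ mistakes, except with probability $P_e$. There are $e^{o(d\ln n)}$ sets within distance $o(d)$ of its output. So Fano's inequality gives $I(\mathcal D;Y)\ge(1-P_e-o(1))\,d\ln(n/d)$, and hence
$$T\ge(1-P_e-o(1))(d+r)\log_2(n/d).$$
This proves the lower bound in (c). It also proves (a) for $\theta\le\theta^*$.

*The covering term.* Let $\theta>\theta^*$ and $T\le(1-\varepsilon)T_0$. We use the dilution argument of [9]. Choose $\theta'\in(\theta,1)$ for which Fact 1 holds with $\varepsilon/2$. Choose $N\le n$ with $\lceil N^{\theta'}\rceil=d+r$.

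Give the decoder $\mathcal I$ and a uniformly random set of $N$ items containing $\mathcal D\cup\mathcal I$. Restrict the design to these $N$ items, and mark $\mathcal D\cup\mathcal I$. Since $m(\theta')N^{\theta'}\ln N\sim T_0$, Fact 1 applies. The defectives are a uniformly random $d$-subset of the marked items. So with probability at least $1-\varepsilon/2-o(1)$, there is a disguised defective $v$ and there are at least $\ln N$ disguised normal items.

Let $v'$ be any of these normal items. Every pool containing $v$ or $v'$ contains a defective or an inhibitor other than $v$. Exchanging the types of $v$ and $v'$ therefore changes no outcome.

The posterior law of $\mathcal D$ is uniform over the sets consistent with the decoder's information, and on this event there are at least $\ln N$ of them. The success probability is thus at most $\varepsilon/2+o(1)$. This completes the proof of Theorem 1. ∎

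## VI. Conclusion

Suppose $r/d$ tends to a sufficiently small positive constant $\kappa$, and $\theta$ lies outside a window of width $O(\kappa^2)$ around $\theta^*$. Then finding $d$ defectives in the presence of $r$ inhibitors takes, to leading order, exactly as many non-adaptive tests as finding $d+r$ defectives in the classical model. Below the window, DCP and SCP have the same threshold, and it equals the counting bound for SCP.

Three questions remain open.

- What is the full range of $\kappa$ for which Theorem 2 holds?
- What is the exact DCP threshold inside the window?
- For $\theta\le\theta^*$, does the error probability tend to one below the threshold? Our argument shows only that it stays bounded away from zero.
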